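# Root-n Nonparametric Prediction from Unequally Replicated Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

A response $Y$ is to be predicted from one measurement $T=X+U$ of a covariate in $\mathbb R^d$, made with the instrument used for the training sample. Accepted practice is to regress $Y$ on the contaminated covariate, at a nonparametric rate. We show that a change of design can restore the parametric rate. We assume independent additive errors, a bounded covariate density and bounded conditional second moments of $Y$, but no smoothness of the regression curve. For any $\varepsilon>0$ we give a design on $n$ subjects, with at most $(1+\varepsilon)n$ measurements, under which $E(Y|T=x)$ is estimated with mean squared error $O(n^{-1})$ wherever the density of $T$ is bounded away from zero. The error density may be unknown, provided it has a moment of order above two and $L_1$-smoothness above $1+d/2$. This smoothness threshold cannot be lowered. If the error density is known and bounded, any positive smoothness and any positive moment give $O(n^{-1}\log^2n)$. For a class of known univariate error densities with a cusp $|u|^\lambda$, $0<\lambda<2$, the minimax rate over all fixed designs with $N$ measurements is $N^{-1}$, $N^{-1}\log N$ or $N^{-1}\log^2N$, according as $\lambda$ is above, equal to or below $1/2$. For these errors we also find the minimax rate of every equally replicated design, and it is polynomially slower in $N$.

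*Some Key Words:* Deconvolution, Design, Errors-in-variables, Minimax rates, Multilevel estimation, Parametric rates, Replicates

*Short title:* Prediction from Unequal Replicates

## 1 Introduction

This paper concerns nonparametric prediction when the explanatory variable is observed with error and can be measured more than once. The data are responses $Y_1,\dots,Y_n$ and measurements

$$W_{ij}=X_i+U_{ij},\qquad j=1,\dots,k_i,\quad i=1,\dots,n. \tag{1.1}$$

The pairs $(X_i,Y_i)$ are independent copies of $(X,Y)$, where $X\in\mathbb R^d$ has density $f_X$ and $E(Y|X)=g(X)$. The errors $U_{ij}$ have density $f$, and are independent of one another and of the pairs. We call $(k_1,\dots,k_n)$ the *design*. It is fixed before any data are seen, and its cost is $N=\sum_ik_i$. A future individual is measured once, giving $T=X+U$ with $U\sim f$, and the target is $\mu(x)=E(Y|T=x)$.

Since $(W_{i1},Y_i)$ is distributed as $(T,Y)$, the usual advice is to ignore the measurement error and smooth $Y$ against $W$; see Carroll et al. (2006, Section 2.6). Carroll, Delaigle and Hall (2009) discovered that $\mu$ can instead be estimated at the root-$n$ rate if the error laws are known and the future error is sufficiently smoother than the training errors. In their dietary example they bring this about by averaging two replicates with normal errors. For Laplace errors the same device works in the wrong direction: the characteristic function of the averaged error decays like $t^{-4}$, against $t^{-2}$ for a single error. Is the parametric rate, then, a privilege of very smooth errors? If not, how much replication does it cost?

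We show that it is available for a broad class of unknown error laws, at a cost of $1+\varepsilon$ measurements per subject on average. What matters is how the replicates are shared out. For example, take known Laplace errors with $d=1$, let $f_X$ and $g$ have $s\ge0$ bounded derivatives, and put $r=s+2$. Our results give the following minimax rates.

| Design with $N$ measurements | Mean squared error |
|---|---|
| One measurement, or a bounded number, per subject | $N^{-2r/(2r+1)}$ |
| Best design with equal replication | $N^{-3r/(3r+1)}$ |
| Best design | $N^{-1}$ |

Thus, even when a replicate costs as much as a new subject and the instrument does not change, measuring everyone once is suboptimal by a power of $N$.

In nonparametric work, replicates have mostly served to identify the error law. See Li and Vuong (1998), Hall and Yao (2003), Delaigle, Hall and Meister (2008) and Capitao-Miniconi, Gassiat and Lehéricy (2024). Spicker et al. (2023) discuss the choice between subjects and replicates for prediction from dietary data. The preprint *Replication Counts for Estimating a Distribution of Means* (2027) examines the cost of equal replication for a different target, under Wasserstein loss.

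Two ideas behind our upper bounds come from elsewhere. The first is multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015), including the half-sample differences of Bujok, Hambly and Reisinger (2015). That work approximates the expectation of a known function, and squared logarithms are familiar there as borderline upper bounds. The second is that a convolution can be estimated at the root-$n$ rate from samples of its factors (Frees, 1994; Schick and Wefelmeyer, 2004). In our problem neither factor is observed. To our knowledge, the resulting prediction rates and the lower bounds over all fixed designs are new.

Section 2 gives an estimator for known $f$, and describes the design. Section 3 treats unknown $f$. The theorems are stated in Section 4 and proved in the Appendix.

## 2 Estimators

### 2.1 An estimator for general designs

Write $v^{\rm Ft}(t)=\int e^{it\cdot y}v(y)\,dy$, and put $\varphi=f^{\rm Ft}$ and $m=gf_X$. Then

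$$\mu(x)=(m*f)(x)/f_T(x),\qquad f_T=f_X*f. \tag{2.1}$$

Suppose first that $f$ is known and bounded. Rather than average the replicates of subject $i$, we summarize them by the normalized likelihood of Pitman (1939),

$$\pi_{(i)}(y)=\prod_{j\le k_i}f(W_{ij}-y)\Big/\int\prod_{j\le k_i}f(W_{ij}-z)\,dz .$$

For independent errors $U_1,\dots,U_k$, let $D=(U_2-U_1,\dots,U_k-U_1)$, and define

$$I_k(t)=E\big|E(e^{it\cdot U_1}\,|\,D)\big|^2,\qquad S(t)=\sum_{i=1}^nI_{k_i}(t).$$

The quantity $I_k(t)$ measures what $k$ replicates reveal about $e^{it\cdot X}$. It lies in $[0,1]$, is nondecreasing in $k$, and satisfies $I_1=|\varphi|^2$.

Let $K$ be a kernel such that $K^{\rm Ft}$ is real, even and infinitely differentiable, equals 1 for $|t|\le1/2$, and vanishes for $|t|\ge1$. We estimate the numerator of (2.1) by

$$\tilde\theta(x)=\frac1{(2\pi)^d}\int e^{-it\cdot x}K^{\rm Ft}(ht)\,\varphi(t)\,\frac{\sum_iY_i\,\pi_{(i)}^{\rm Ft}(t)}{1+S(t)}\,dt. \tag{2.2}$$

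The denominator is estimated by the same formula with every $Y_i=1$, and $\tilde\mu(x)$ denotes the ratio. The weighting follows that of Carroll et al. (2009), with the conditional law of an error given the replicate differences playing the part of their subject-specific error law.

### 2.2 The graded design

Fix $\varepsilon\in(0,1]$. For large $n$, let $L$ be the largest integer with $8L2^L\le\varepsilon n$, and put

$$q_\ell=\tfrac14\{\ell^{-2}+(\ell L)^{-1/2}\},\qquad 1\le\ell\le L.$$

The *graded design* divides the subjects as follows.

- For $1\le\ell\le L$, a group $G_\ell$ of $n_\ell=\lfloor\varepsilon nq_\ell/2^{\ell+1}\rfloor$ subjects is measured $2^\ell$ times each.
- A group $G_*$ of $n_*=\lfloor\varepsilon n/2^{L+2}\rfloor$ subjects is measured $2^{L+1}$ times each.
- The remaining $n_0$ subjects form $G_0$, and are measured once.

Since $\sum q_\ell<1$, we have $N\le(1+\varepsilon)n$ and $n_0\ge(1-\varepsilon/2)n$. Also,

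$$L2^L\asymp n,\qquad n_\ell\asymp nq_\ell2^{-\ell},\qquad n_*2^L\asymp n, \tag{2.3}$$

where $\asymp$ means equality up to constant factors. The design depends only on $n$ and $\varepsilon$.

## 3 Unknown error densities

Under the graded design we can dispense with knowledge of $f$. For $i\in G_\ell$ with $\ell\ge1$, let $\overline W_i$ be the mean of all the measurements. Let $Z_i$ be half the difference between the means of their first and second halves, and put

$$\xi_i(t)=e^{it\cdot\overline W_i}\{1-\cos(t\cdot Z_i)\}.$$

For $i\in G_0$ put $\xi_i(t)=e^{it\cdot W_{i1}}$. For $i\in G_*$ let $\overline W_i$ be the mean of the first $2^L$ measurements. Define

$$\widehat M(t)=\sum_{\ell=0}^L\frac1{n_\ell}\sum_{i\in G_\ell}Y_i\,\xi_i(t),\qquad \widehat\varphi(t)=\frac1{n_*2^L}\sum_{i\in G_*}\sum_{j>2^L}e^{it\cdot(W_{ij}-\overline W_i)},$$

and

$$\hat\theta(x)=\frac1{(2\pi)^d}\int e^{-it\cdot x}K^{\rm Ft}(ht)\,\widehat M(t)\,\widehat\varphi(t)\,dt,\qquad h=n^{-1/(d+2)}\log n. \tag{3.1}$$

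Our estimator $\hat\mu(x)$ is the ratio of $\hat\theta(x)$ to its version with every $Y_i=1$.

No characteristic function appears in a denominator. Consequently $\varphi$ may vanish, and the errors need not be symmetric or centered. The bandwidth involves no unknown smoothness.

## 4 Theoretical properties

Fix $x$ and $C>1$. Let $\mathcal P_0$ be the class of laws of $(X,Y)$ such that

$$f_X\le C,\qquad E(Y^2|X)\le C,\qquad f_T(x)\ge1/C. \tag{4.1}$$

For an integer $s\ge1$, let $\mathcal P_s$ be the subclass in which $f_X$ and $g$ have $s$ derivatives, all bounded by $C$. Both estimators are truncated to $[-C,C]$, and are set to zero if their denominator vanishes.

### 4.1 Rates in the general case

Let $\Delta_zf=f(\cdot+z)-f$. We say that $f$ has *$L_1$-smoothness* $\alpha$ if, for a fixed integer $j>\alpha$,

$$\int|\Delta_z^jf|\le C|z|^\alpha\quad\text{for all }z. \tag{4.2}$$

**Theorem 4.1.** *Let $d\ge1$, $\alpha>1+d/2$ and $\nu>2$. Under the graded design,*

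$$E\{\hat\mu(x)-\mu(x)\}^2=O(n^{-1}),$$

*uniformly over all error densities satisfying (4.2) and $E|U|^\nu\le C$, and all laws in $\mathcal P_0$.*

For $d=1$ this covers normal, logistic, Laplace and triangular errors, Student errors with more than two degrees of freedom, and gamma errors with shape above $3/2$. If $f$ is known, much rougher errors, such as uniform ones, cost at most a squared logarithm.

**Theorem 4.2.** *Let $d\ge1$, and let $f$ be known and bounded. Suppose that, for some $\beta\in(0,1)$, $E|U|^\beta<\infty$ and $\int|\Delta_zf|\le C|z|^\beta$ for all $z$. Under the graded design, with $h=e^{-n}$,*

$$\sup_{\mathcal P_0}E\{\tilde\mu(x)-\mu(x)\}^2=O(n^{-1}\log^2n).$$

Here $h$ serves only to keep (2.2) finite. The constants in both theorems are free of $x$. The same rates therefore hold for integrated squared error over a bounded set on which $f_T\ge1/C$.

**Remark 4.1.** (*A different future instrument*). Suppose the future error has a known characteristic function $\varphi_F$, with $\int|\varphi_F(t)|^2(1+|t|)^{2\gamma}dt<\infty$ for some $\gamma>1$. Suppose the training errors have mean zero and a moment of order above two, and are otherwise unknown. Then (3.1), with $\varphi_F$ in place of $\widehat\varphi$ and $h=1/n$, again gives mean squared error $O(n^{-1})$; see Section A.2. This includes normal training errors with Laplace future errors when $d=1$.

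### 4.2 Detailed results for errors with a cusp

Now take $d=1$ and $0<\lambda<2$. We say that $f=e^{-A}$ has a *cusp of order $\lambda$* if $A$ is finite and continuous, is three times continuously differentiable away from 0, is continuously differentiable at 0 when $\lambda>1$, and, for some $C_1>0$,

$$|A^{(j)}(u)|\le C_1(1+|u|^{\lambda-j})\ \ (u\ne0,\ j=1,2,3),\qquad f(u)\le C_1e^{-|u|^{\min(\lambda,1)}/C_1}; \tag{4.3}$$

$$\varphi\text{ never vanishes, and }t^{1+\lambda}\varphi(t)\to\kappa\in\mathbb C\setminus\{0\}\text{ as }t\to\infty. \tag{4.4}$$

These are ordinary smooth errors of order $1+\lambda$. Examples are densities proportional to $\exp(-|u|^\lambda)$, whose Fourier transforms are multiples of stable densities, and the symmetric and asymmetric Laplace densities, for which $\lambda=1$.

For $0<z\le1$ put

$$\eta(z)=\begin{cases}z^2,&\lambda>1/2,\\ z^2\log(e/z),&\lambda=1/2,\\ z^{1+2\lambda},&\lambda<1/2,\end{cases}$$

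and define $w_k$ by $\eta(w_k)=1/k$. This is the classical accuracy with which $k$ observations determine a location parameter (Prakasa Rao, 1968; Ibragimov and Has'minskii, 1981).

For known $f$, let

$$R_s(k_1,\dots,k_n)=\inf_{\check\mu}\sup_{\mathcal P_s}E\{\check\mu(x)-\mu(x)\}^2,$$

the infimum being over all estimators. From here on $C$ is taken sufficiently large, depending on $f$ and $s$.

**Theorem 4.3.** *Let $f$ have a cusp of order $\lambda$, let $s\ge0$, and put $r=s+1+\lambda$. For all large $n$, and uniformly in $k\ge1$,*

$$R_s(k,\dots,k)\asymp\frac1n+\Big(\frac{nk}{w_k}\Big)^{-2r/(2r+1)}. \tag{4.5}$$

*The rate is attained by $\tilde\mu$ with $h=(nk/w_k)^{-1/(2r+1)}$.*

**Remark 4.2.** (*The value of a replicate*). If $\lambda>1/2$ then $k/w_k=k^{3/2}$. In the second term of (4.5), one subject measured $k$ times is therefore worth $k^{3/2}$ subjects measured once. Fine detail is carried by measurements whose errors fall near the cusp, and the other replicates indicate which measurements these might be.

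**Remark 4.3.** (*The limits of equal replication*). For $\lambda>1/2$, (4.5) is $O(n^{-1})$ if and only if $k$ is at least of order $n^{1/(3r)}$. Its minimum subject to $nk\le N$ is of order $N^{-3r/(3r+1)}$. For every $\lambda$ we have $k/w_k\le k^2$, so equal replication always loses a power of $N$ relative to $N^{-1}$.

### 4.3 Optimal convergence rates

Let $R_s^*(N)$ be the minimum of $R_s(k_1,\dots,k_n)$ over all $n$ and all designs with $\sum_ik_i\le N$.

**Theorem 4.4.** *Let $f$ have a cusp of order $\lambda$. For every $s\ge0$, as $N\to\infty$,*

$$R_s^*(N)\asymp\begin{cases}N^{-1},&\lambda>1/2,\\ N^{-1}\log N,&\lambda=1/2,\\ N^{-1}\log^2N,&\lambda<1/2.\end{cases}$$

*In each case the rate is attained by $\tilde\mu$ under the graded design, with $n=\lfloor N/(1+\varepsilon)\rfloor$ and $h=e^{-n}$.*

Within this class, the parametric rate is attainable exactly when $f$ has finite Fisher information for location. The smoothness of $g$ and $f_X$ plays no part. The case $\lambda<1/2$ shows that the squared logarithm in Theorem 4.2 cannot be improved. Our last result does the same for the smoothness threshold in Theorem 4.1.

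**Theorem 4.5.** *Let $d\ge1$ and $0<\alpha<1+d/2$, or let $d=1$ and $\alpha=3/2$. There is an error density with $L_1$-smoothness $\alpha$ and all moments finite for which $NR_0^*(N)\to\infty$.*

**Remark 4.4.** (*Scope*). These are asymptotic results, and they require errors that stay independent over many replicates. The graded design measures a few subjects of order $n/\log n$ times. For errors with a cusp some polynomial growth is unavoidable if the risk is to be $O(n^{-1})$, because (4.5) with $k=\max_ik_i$ is a lower bound for any design. We do not treat sequential designs, nor determine the optimal rate for unknown $f$ below the threshold of Theorem 4.1.

## Appendix: Proofs

### A.1 Preliminaries

We write $\lesssim$ for inequality up to a constant that is free of $n$, $k$, $h$, $t$ and the member of the class considered. An unmarked norm is that of $L_2$, and $K_h=h^{-d}K(\cdot/h)$.

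The error of a truncated ratio is at most a constant times the sum of the errors of its numerator and denominator. This follows from (4.1) on separating the cases where the denominator is, and is not, within $f_T(x)/2$ of $f_T(x)$. The denominator is the case $Y\equiv1$, so it suffices to study the numerator.

By (4.1), $m$ is bounded and integrable, so $\|m^{\rm Ft}\|\lesssim1$. If $\zeta$ is a random function independent of $(X,Y)$, then (4.1) and Plancherel's identity give

$$E\Big|Y\int e^{it\cdot X}\zeta(t)\,dt\Big|^2\lesssim\int E|\zeta(t)|^2dt. \tag{A.1}$$

Condition (4.2) bounds $f$ in the Besov space $B^\alpha_{1,\infty}$, and so $\|f-K_h*f\|_1\lesssim h^\alpha$ for $h\le1$ (Triebel, 1983, Section 2.5.12). Taking $h=1/|t|$ gives $|\varphi(t)|\lesssim(1+|t|)^{-\alpha}$. Comparison of Fourier transforms shows that $m*f-K_h*m*f=(m-K_{2h}*m)*(f-K_h*f)$. Hence, on $\mathcal P_s$,

$$|m*f-K_h*m*f|\lesssim h^{s+\alpha}. \tag{A.2}$$

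### A.2 Proof of Theorem 4.1

Choose $\gamma\in(1,2)$ with $2\gamma\le\nu$ and $\gamma<\alpha-d/2$. Then

$$\int|\varphi(t)|^2(1+|t|)^{2\gamma}dt\lesssim1. \tag{A.3}$$

*Bias.* Let $\chi_\ell$ be the characteristic function of the mean of $2^\ell$ errors. For $i\in G_\ell$, $\ell\ge1$, the variable $\xi_i(t)$ is $e^{it\cdot\overline W_i}$ minus the average of the corresponding exponentials of the two half-means. Thus $E\{Y_i\xi_i(t)\}=m^{\rm Ft}(\chi_\ell-\chi_{\ell-1})$. Summing over levels gives $E\widehat M=m^{\rm Ft}\chi_L$. Also $E\widehat\varphi=\varphi\,\overline{\chi_L}$, and $\widehat\varphi$ is independent of $\widehat M$.

Now $0\le1-|\chi_L(t)|^2\lesssim\min(1,|t|^22^{-L})$. By (A.2), (A.3) and the Cauchy–Schwarz inequality,

$$\{E\hat\theta(x)-(m*f)(x)\}^2\lesssim h^{2\alpha}+\int|\varphi(t)|^2(|t|^22^{-L})^\gamma dt\lesssim h^{2\alpha}+2^{-\gamma L}=o(n^{-1}).$$

*Variance due to $\widehat M$.* For $i\in G_\ell$, the Marcinkiewicz–Zygmund inequality gives $E|Z_i|^{2\gamma}\lesssim2^{-\gamma\ell}$. Therefore $E|\xi_i(t)|^2\lesssim\min\{1,(|t|^22^{-\ell})^\gamma\}$. Since $n_\ell\gtrsim n2^{-\ell}\ell^{-2}$ and $\gamma>1$, (A.1) shows that for any bounded, compactly supported $b$,

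$$\operatorname{var}\Big(\int b\,\widehat M\Big)\lesssim n^{-1}\int|b(t)|^2(1+|t|^2)\log^2(2+|t|)\,dt. \tag{A.4}$$

For a subject in $G_*$, let $\overline U$ be the mean of the first $2^L$ errors. Conditioning on $\overline U$ gives

$$\operatorname{var}\widehat\varphi(t)\lesssim(n_*2^L)^{-1}\{1+|t|^2|\varphi(t)|^2\}\lesssim n^{-1}.$$

Hence $E|\widehat\varphi|^2\lesssim|\varphi|^2+n^{-1}$. Applying (A.4) conditionally on $\widehat\varphi$, and using (A.3),

$$E\operatorname{var}\{\hat\theta(x)\,|\,\widehat\varphi\}\lesssim n^{-1}+n^{-2}h^{-d-2}\log^2n\lesssim n^{-1}.$$

*Variance due to $\widehat\varphi$.* We have $E\{\hat\theta(x)|\widehat\varphi\}=\int b\,\widehat\varphi$, where

$$b(t)=(2\pi)^{-d}e^{-it\cdot x}K^{\rm Ft}(ht)\,m^{\rm Ft}(t)\chi_L(t).$$

This is an average of $n_*$ independent terms, one for each subject in $G_*$. The function $u\mapsto\int b(t)e^{it\cdot u}dt$ is bounded by $\|K\|_1\|m\|_\infty$. So, given $\overline U$, each term has variance $\lesssim2^{-L}$. Its conditional mean is $\int b\,\varphi\,e^{-it\cdot\overline U}dt$, a Lipschitz function of $\overline U$ with constant at most $\|b\|\,\||t|\varphi\|\lesssim1$. The conditional mean therefore also has variance $\lesssim2^{-L}$. The total is $\lesssim(n_*2^L)^{-1}\lesssim n^{-1}$. ∎

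For Remark 4.1, decrease $\gamma$ if necessary so that $\gamma<2$ and $E|U|^{2\gamma}<\infty$. Then (A.4) bounds the variance by $O(n^{-1})$. With centered errors and $h=1/n$ we have $|1-K^{\rm Ft}(ht)\chi_L(t)|\lesssim\min(1,|t|^22^{-L})$, so the squared bias is $O(2^{-\gamma L})$ as above.

### A.3 Proof of Theorem 4.2

Let $\pi_k$ be the normalized likelihood computed from $U_1,\dots,U_k$, that is, for a subject with $X=0$. Put

$$\rho(z)=\int\{f(u)f(u+z)\}^{1/2}du,\qquad H^2(z)=2-2\rho(z).$$

**Lemma A.1.** *We have $E\pi_k^{\rm Ft}(t)=E|\pi_k^{\rm Ft}(t)|^2=I_k(t)$. With $a=\pi_k^{1/2}$,*

$$E\int a(y)a(y+z)\,dy=\rho(z)^k,\qquad E\|\Delta_za\|^2\le kH^2(z). \tag{A.5}$$

*Proof.* If $c(\cdot|D)$ is the conditional density of $U_1$ given $D$, then $\pi_k(y)=c(U_1-y|D)$. Thus $\pi_k^{\rm Ft}(t)=e^{it\cdot U_1}E(e^{-it\cdot U_1}|D)$, which proves the first claim.

Next, $\int a(y)a(y+z)dy$ is a function of $D$. Multiplying it by the density of $D$ cancels the normalizing constant of $c$. Integrating over $D$ then leaves $\int\prod_j\{f(u_j)f(u_j+z)\}^{1/2}du_j=\rho(z)^k$. Finally, $2(1-\rho^k)\le kH^2$. ∎

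The lemma gives $E\sum_iY_i\pi_{(i)}^{\rm Ft}=m^{\rm Ft}S$. By the Cauchy–Schwarz inequality, the 1 in the denominator of (2.2) contributes a squared bias $\lesssim\int_{|t|\le1/h}|\varphi|^2(1+S)^{-2}$. By (A.1), the variance is $\lesssim\int_{|t|\le1/h}|\varphi|^2S(1+S)^{-2}$. So, for every design and every bounded $f$ with $L_1$-smoothness $\alpha$,

$$\sup_{\mathcal P_s}E\{\tilde\mu(x)-\mu(x)\}^2\lesssim h^{2(s+\alpha)}+\int_{|t|\le1/h}\frac{|\varphi(t)|^2}{1+S(t)}\,dt. \tag{A.6}$$

Put $V_k=\int|\varphi|^2(1-I_k)$. We claim that

$$\sum_{k<J}V_k\lesssim\log J\qquad(J\ge2). \tag{A.7}$$

The proof uses the chain rule for predictive densities, as in Barron (1987) and Liang and Barron (2004). By Lemma A.1, $V_k=(2\pi)^dE\|f*\pi_k-f\|^2$. Both densities are bounded by $\|f\|_\infty$, and squared Hellinger distance is at most Kullback–Leibler divergence. Hence

$$V_k\lesssim E\log\frac{f(U_{k+1})}{(f*\pi_k)(U_{k+1})}=E\log\frac{\pi_{k+1}(0)}{\pi_k(0)}.$$

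The right sides sum to $E\log\pi_J(0)-E\log f(U_1)$. The last expectation is finite, because $f$ is bounded and has a moment.

Let $a=\pi_J^{1/2}$, and choose $\tau>0$ so that the Sobolev space of order $\beta/4$ embeds in $L_{2+2\tau}$. Since $\pi_J(0)=c(U_1|D)$, we have $E\{\pi_J(0)^\tau|D\}=\|a\|_{2+2\tau}^{2+2\tau}$. Jensen's inequality, used conditionally on $D$ and then unconditionally, gives

$$E\log\pi_J(0)\le\frac{1+\tau}\tau\log E\|a\|_{2+2\tau}^2.$$

By the embedding, (A.5) and $H^2(z)\le\int|\Delta_zf|$,

$$E\|a\|_{2+2\tau}^2\lesssim1+\int\frac{E\|\Delta_za\|^2}{|z|^{d+\beta/2}}\,dz\lesssim1+\int\frac{\min(1,J|z|^\beta)}{|z|^{d+\beta/2}}\,dz\lesssim J.$$

This proves (A.7). As $V_k$ is nonincreasing, it follows that $\sum_{\ell\le L}2^\ell V_{2^\ell}\lesssim L$.

Let $\ell(t)$ be the least $\ell\in\{1,\dots,L\}$ with $I_{2^\ell}(t)\ge1/2$, and let $\ell(t)=L+1$ if there is none. In the first case $S(t)\ge n_{\ell(t)}/2$. In both cases, (2.3) and $q_\ell\ge1/(4L)$ give

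$$\frac1{1+S(t)}\lesssim\frac{L\,2^{\ell(t)}}n\lesssim\frac Ln\Big[1+\sum_{\ell=1}^L2^\ell\{1-I_{2^\ell}(t)\}\Big].$$

The integral in (A.6) is therefore $\lesssim L^2/n$. The bias term, with $s=0$ and $\alpha=\beta$, is negligible. ∎

### A.4 The information in $k$ replicates

In this section $f$ has a cusp of order $\lambda$, and $\alpha=1+\lambda$. Note that $\eta(z)/z$ is nondecreasing, $\eta(z)/z^2$ is nonincreasing, and $k^{-1}\le w_k\le k^{-1/2}$.

Let $\Lambda(u)=c(1+|u|)^3\exp\{c(1+|u|)^{\max(\lambda-1,0)}\}$ with $c$ large. By (4.3), every power of $\Lambda$ is integrable against $f$. Moreover, for $|y|\le2$ and $j=1,2,3$,

$$\Lambda(u)^{-1}\le\frac{f(u-y)}{f(u)}\le\Lambda(u),\qquad|f^{(j)}(u-y)|\le(1+|u-y|^{\lambda-j})\Lambda(u)f(u). \tag{A.8}$$

The difference $f(u-z)-f(u)$ is $O(|z|^{\min(\lambda,1)})$ for $|u|\le2|z|$, and is controlled elsewhere by the mean value theorem. This gives

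$$\int\{f(u-z)-f(u)\}^2\,\frac{\Lambda(u)}{f(u)}\,du\lesssim\eta\{\min(|z|,1)\}\qquad(|z|\le2). \tag{A.9}$$

In the other direction, $H^2(z)\gtrsim\|\Delta_zf\|^2\asymp\int|\varphi(t)|^2\sin^2(tz/2)\,dt$. Together with (4.4) and (A.9), this shows that

$$H^2(z)\asymp\eta\{\min(|z|,1)\}\quad\text{for all }z\ne0. \tag{A.10}$$

For $h\le1/2$, define a polynomial $p_y(u)$ in $y$ as follows. If $|u|>2h$, it is the quadratic Taylor polynomial of $y\mapsto f(u-y)$ at 0. If $|u|\le2h$, it is $f(0)$ when $\lambda\le1$, and $f(0)+f'(0)(u-y)$ when $\lambda>1$. For $|y|\le h$, (A.8) gives

$$|f(u-y)-p_y(u)|\lesssim\begin{cases}h^\lambda,&|u|\le2h,\\ h^3(1+|u|^{\lambda-3})\Lambda(u)f(u),&|u|>2h.\end{cases} \tag{A.11}$$

The right side has integral $\lesssim h^\alpha$. Third differences annihilate quadratics, so $f$ has $L_1$-smoothness $\alpha$.

**Lemma A.2.** *There is $c_0>0$ such that $I_k(t)\ge1/2$ for $|t|\le c_0/w_k$. For all $k$ and $t$,*

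$$I_k(t)\gtrsim\min\{1,\ k|\varphi(t)|^2/w_k\}. \tag{A.12}$$

*Proof.* Given $D$, draw a conditionally independent copy $U'$ of $U_1$, and put $Z_{(k)}=U_1-U'$. Its characteristic function is $I_k$. We show that $Z_{(k)}/w_k$ is tight, which proves the first claim.

Write $w=w_k$ and $a=\pi_k^{1/2}$. For $0<\tau<1$, let $b$ be the convolution of $a$ with the uniform density on $[-\tau w,\tau w]$. Then $\|b\|\le1$ and $b^2\le(2\tau w)^{-1}$. By (A.5) and (A.10),

$$E\|\pi_k-b^2\|_1\le2E\|a-b\|\lesssim\{k\eta(\tau w)\}^{1/2}\le\tau^{1/2}.$$

Now $P(|Z_{(k)}|>R)=E\iint_{|y-y'|>R}\pi_k(y)\pi_k(y')\,dy\,dy'$. Replace $\pi_k$ by $b^2$, and use the bound on $b^2$ and (A.5). For $M\ge1$ we obtain

$$P\{|Z_{(k)}|>(M+2)w\}\lesssim\tau^{1/2}+\frac1{\tau w}\int_{|z|>Mw}\rho(z)^k\,dz.$$

By (A.10), there is $c>0$ with $\rho(z)^k\le e^{-c|z|/w}$ for $w\le|z|\le1$, and $\rho(z)\le1-c$ for $|z|\ge1$. Also $\int|z|\rho(z)dz<\infty$, by (4.3). The last integral is therefore

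$$\lesssim we^{-cM}+\frac{(1-c)^{k-1}}{Mw}\lesssim\frac wM,$$

since $w\ge1/k$. Taking $\tau$ small and then $M$ large proves tightness.

It remains to prove (A.12) for $k\ge2$ and $|t|>c_0/w$. Let $Z=Z_{(k')}$ be built from the first $k'=\lfloor k/2\rfloor$ errors, and note that $w_{k'}\le3w$. Put $F(y)=\int_{-1}^1(1-|v|)e^{ivy}dv$ and

$$\Xi=\sum_{j>k'}e^{itU_j}F\Big(\frac{U_j-Z}{Mw}\Big).$$

The variable $e^{-itU_1}\Xi$ depends only on $D$ and independent randomization. The Cauchy–Schwarz inequality therefore gives $|E\Xi|^2\le I_k(t)E|\Xi|^2$.

Given $Z$, the summands are independent, with second moments $\lesssim Mw$ and common mean

$$\int_{-1}^1(1-|v|)\,e^{-ivZ/(Mw)}\varphi\{t+v/(Mw)\}\,dv.$$

Here $|t|\ge c_0$ and $|v/(Mw)|\le|t|/(Mc_0)$. By (4.4) and tightness, we can fix $M$ so large that this mean is within $|\varphi(t)|/4$ of $\varphi(t)F\{Z/(Mw)\}$, and $EF\{Z/(Mw)\}\ge3/4$. Then $|E\Xi|\ge k|\varphi(t)|/4$ and $E|\Xi|^2\lesssim k^2|\varphi(t)|^2+kw$. This proves (A.12). ∎

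We turn to bounds in the opposite direction. Let $f_0$ be the standard normal density, write $\mathcal L(y)=\prod_{j\le k}f(u_j-y)$, and define the seminorm

$$[\delta]_k^2=\int\frac{\{\int\delta(y)\mathcal L(y)\,dy\}^2}{\int f_0(y)\mathcal L(y)\,dy}\,du_1\cdots du_k.$$

Let $\psi$ be smooth and supported in $[-1,1]$, with vanishing moments of orders $0,\dots,14$. Put $\psi_h=\psi(\cdot/h)$.

**Lemma A.3.** *For $0<h\le1/2$ and $k\ge1$:*

(i) $[\psi_h]_k^2\lesssim h$;

(ii) $[\psi_h]_k^2\lesssim kh^2\eta(h)/w_k$ *if* $h\le w_k$;

(iii) $[\psi_h]_k^2\lesssim kh^{2\alpha+1}/w_k$ *if* $h\le w_k/k$.

*Proof.* The Cauchy–Schwarz inequality gives $[\psi_h]_k^2\le\int\psi_h^2/f_0$, which is (i).

For the other parts write $w=w_k$, and let

$$\bar f(u)=\exp\Big\{\frac1{2w}\int_{-w}^w\log f(u-y)\,dy\Big\},\qquad e_y=f(\cdot-y)/\bar f^{1/2}.$$

Then $\bar f\ge f/\Lambda$ and $\int\bar f\le1$. Jensen's inequality gives $\int f_0\mathcal L\gtrsim w\prod_j\bar f(u_j)$, and so

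$$[\psi_h]_k^2\lesssim\frac1w\Big\|\int\psi_h(y)\,e_y^{\otimes k}\,dy\Big\|^2. \tag{A.13}$$

For $|y|\le w$, the Cauchy–Schwarz and Jensen inequalities and (A.9) give

$$1\le\|e_y\|^2\le\frac1{2w}\int_{-w}^w\int\frac{f(u-y)^2}{f(u-z)}\,du\,dz\le1+O(1/k).$$

For real functions $a$ and $b$ with norms at most $1+O(1/k)$,

$$\begin{aligned}\|a^{\otimes k}-b^{\otimes k}\|^2&=(\|a\|^k-\|b\|^k)^2+2\{\|a\|^k\|b\|^k-\langle a,b\rangle^k\}\\&\lesssim k^2(\|a\|-\|b\|)^2+k\|a-b\|^2.\end{aligned} \tag{A.14}$$

To prove (ii), let $|y|\le h$. By (A.9), $\|e_y-e_0\|^2\lesssim\eta(h)$. Since $\langle e_y,\bar f^{1/2}\rangle=1$, we have $\|e_y-\bar f^{1/2}\|^2\lesssim1/k$, and

$$\big|\|e_y\|^2-\|e_0\|^2\big|=\big|\langle e_y-e_0,\ e_y+e_0-2\bar f^{1/2}\rangle\big|\lesssim\{\eta(h)/k\}^{1/2}.$$

So (A.14) gives $\|e_y^{\otimes k}-e_0^{\otimes k}\|^2\lesssim k\eta(h)$. As $\int\psi_h=0$, (ii) follows from (A.13).

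If $\lambda<1/2$, (iii) is contained in (ii). Let $\lambda\ge1/2$ and $h\le w/k$, so that $k\le h^{-2/3}$. Put $P_y=p_y/\bar f^{1/2}$. For $|y|\le h$, (A.11) gives

$$\|e_y-P_y\|^2\lesssim h^{2\alpha-1},\qquad|\langle e_y-P_y,e_y\rangle|\lesssim h^\alpha.$$

Hence $\big|\|P_y\|-\|e_y\|\big|\lesssim h^\alpha\le1/k$, and (A.14) yields

$$\|e_y^{\otimes k}-P_y^{\otimes k}\|^2\lesssim k^2h^{2\alpha}+kh^{2\alpha-1}\lesssim kh^{2\alpha-1}. \tag{A.15}$$

By (A.8), the coefficients of $y$ and $y^2$ in $P_y$ have norms $\lesssim\log^{1/2}(e/h)$ and $\lesssim h^{-1}$, respectively. For complex $|z|\le h^{5/6}$ it follows that

$$\|P_z\|\le\|P_0\|+O(h^{2/3})\le1+O(1/k).$$

The polynomial $z\mapsto P_z^{\otimes k}$ is thus uniformly bounded in norm on this disc. By Cauchy's inequalities, its $j$th coefficient has norm $\lesssim h^{-5j/6}$. Using the vanishing moments of $\psi$,

$$\Big\|\int\psi_h(y)P_y^{\otimes k}dy\Big\|\lesssim h\sum_{j\ge15}h^{j/6}\lesssim h^{7/2}\le h^{\alpha+1/2}.$$

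Together with (A.13) and (A.15), this proves (iii). ∎

### A.5 Proofs of Theorems 4.3–4.5

**A two-point bound.** By translation, take $x=0$. Let $f_X=f_0$ and $Y\in\{-1,1\}$, and compare $g=0$ with $g=\delta/f_0$. For a subject with $k$ measurements, the chi-squared divergence between the two laws is $[\delta]_k^2$. The Kullback–Leibler divergence between the samples is therefore at most $\sum_i[\delta]_{k_i}^2$. If $|g|\le1$ and both laws lie in $\mathcal P_s$, Le Cam's method (Tsybakov, 2009, Theorem 2.2) gives

$$\sum_i[\delta]_{k_i}^2\le1\quad\Longrightarrow\quad R_s(k_1,\dots,k_n)\gtrsim\{(\delta*f)(0)\}^2. \tag{A.16}$$

For an error with a cusp, (4.4) and dominated convergence show that, as $h\to0$,

$$h^{-\alpha}(\psi_h*f)(0)=\frac{h^{-\alpha}}{2\pi}\int\psi^{\rm Ft}(v)\varphi(v/h)\,dv\to\frac1\pi\operatorname{Re}\Big\{\kappa\int_0^\infty\psi^{\rm Ft}(v)v^{-\alpha}dv\Big\}.$$

Let $\psi_0\ne0$ be real, smooth, even and supported in $[-1/2,1/2]$. Taking $\psi$ to be plus or minus the 15th or 16th derivative of $\psi_0*\psi_0$ makes the limit positive. With this choice,

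$$(\psi_h*f)(0)\gtrsim h^\alpha\quad\text{for all small }h. \tag{A.17}$$

Below, $c>0$ denotes a sufficiently small constant.

**Proof of Theorem 4.3.** By (A.6) and (A.12), the risk of $\tilde\mu$ is

$$\lesssim h^{2r}+\frac1n+\frac{w_k}{nkh}.$$

The stated bandwidth gives the upper bound.

For the lower bound, $\delta=cn^{-1/2}f_0$ in (A.16) gives $R_s\gtrsim n^{-1}$. The second term of (4.5) equals $h^{2r}$, so suppose that $h^{2r}>n^{-1}$. Since $nkh^{2r+1}=w_k$, we then have $h<w_k/k$. The perturbation $\delta=ch^s\psi_h$ is admissible. By Lemma A.3(iii),

$$n[\delta]_k^2\lesssim c^2nkh^{2r+1}/w_k=c^2.$$

So (A.16) and (A.17) give $R_s\gtrsim h^{2r}$. ∎

**Proof of Theorem 4.4.** For the upper bound, take $\ell(t)$ as in Section A.3. By Lemma A.2, $\ell(t)=\ell+1\ge2$ implies $|t|>c_0/w_{2^\ell}$. The integral of $|\varphi|^2$ over such $t$ is $\lesssim w_{2^\ell}^{1+2\lambda}$. Split the integral in (A.6) according to the value of $\ell(t)$. By (2.3),

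$$\int\frac{|\varphi|^2}{1+S}\lesssim\frac1n\Big(1+\sum_{\ell=1}^L\frac{v_\ell}{q_\ell}\Big),\qquad v_\ell=2^\ell w_{2^\ell}^{1+2\lambda}.$$

If $\lambda>1/2$, then $v_\ell$ decays geometrically, and $q_\ell\gtrsim\ell^{-2}$ makes the sum bounded. If $\lambda=1/2$, then $v_\ell\asymp1/\ell$, and $q_\ell\gtrsim(\ell L)^{-1/2}$ makes it $O(L)$. If $\lambda<1/2$, then $v_\ell=1$ and it is $O(L^2)$.

For the lower bound we use one perturbation against all designs. Let $h_j=2^{-j}$ and $J=\lfloor(\log_2N)/(2s+3)\rfloor$. Fix $j_0\ge1$ so that (A.17) holds for $h\le h_{j_0}$, and put

$$\delta=cN^{-1/2}\sum_{j=j_0}^J\{h_j\eta(h_j)\}^{-1/2}\psi_{h_j}.$$

Since $\eta(h)\ge h^2$, the derivatives of $\delta$ of orders $0,\dots,s$ are $\lesssim cN^{-1/2}2^{J(s+3/2)}\le c$. Thus $\delta$ is admissible.

For any $k$, the triangle inequality and Lemma A.3(i) and (ii) give

$$[\delta]_k\lesssim cN^{-1/2}\Big\{\sum_{h_j>w_k}\eta(h_j)^{-1/2}+\sum_{h_j\le w_k}(kh_j/w_k)^{1/2}\Big\}\lesssim c\,(k/N)^{1/2}.$$

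Here we used $\eta(h_j)\ge h_j/(kw_k)$ for $h_j>w_k$, so that both sums are dominated by geometric series. Hence $\sum_i[\delta]_{k_i}^2\le1$ for every design of cost at most $N$. By (A.17),

$$(\delta*f)(0)\gtrsim N^{-1/2}\sum_{j=j_0}^J\{h_j^{1+2\lambda}/\eta(h_j)\}^{1/2}.$$

The sum is of order $1$, $J^{1/2}$ or $J$ in the three cases, and (A.16) completes the proof. ∎

**Proof of Theorem 4.5.** The smoothness classes decrease as $\alpha$ increases. For $d=1$, it therefore suffices to take $f(u)\propto\exp(-|u|^{1/2})$ and apply Theorem 4.4.

For $d\ge2$, increase $\alpha$ slightly if necessary so that $\alpha\ne2$, keeping $\alpha<1+d/2$. Take $f(u)\propto|u|^{\alpha-d}e^{-|u|^2}$. Split each integral at a fixed multiple of $|z|$, and use derivative bounds in the outer region. This shows that $f$ has $L_1$-smoothness $\alpha$, and that $H^2(z)\lesssim|z|^{\min(\alpha,2)}$.

The bound (A.16) holds in $d$ dimensions, with $f_0$ the $d$-variate standard normal density. Since $\alpha<d$, there is a smooth $\psi$ supported in the unit ball with $\int\psi=0$ and $\int\psi(u)|u|^{\alpha-d}du>0$. Then (A.17) holds again.

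Let $B$ be the ball of radius $h$ about 0. Because $\int\psi_h=0$,

$$\int\psi_h\mathcal L=\frac1{|B|}\int_B\int_B\psi_h(y)\{\mathcal L(y)-\mathcal L(z)\}\,dy\,dz.$$

Factor the difference in terms of square roots, and apply the Cauchy–Schwarz inequality:

$$\Big(\int\psi_h\mathcal L\Big)^2\lesssim\Big(\int_B\mathcal L\Big)\frac1{|B|}\int_B\int_B\{\mathcal L(y)^{1/2}-\mathcal L(z)^{1/2}\}^2dy\,dz.$$

Divide by $\int f_0\mathcal L\gtrsim\int_B\mathcal L$ and integrate over the measurements. This gives

$$[\psi_h]_k^2\lesssim kh^d\sup_{|z|\le2h}H^2(z)\lesssim kh^{d+\min(\alpha,2)}.$$

Take $\delta=c\psi_h$ with $Nh^{d+\min(\alpha,2)}=1$. By (A.16) and (A.17),

$$R_0^*(N)\gtrsim N^{-2\alpha/\{d+\min(\alpha,2)\}}.$$

Since $d\ge2$ and $\alpha<1+d/2$, we have $2\alpha<d+\min(\alpha,2)$, and so $NR_0^*(N)\to\infty$. ∎
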